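# The Critical Dimension for Affine-Scaling Trajectories of Semi-Infinite Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

As the mesh of a discretized semi-infinite linear program is refined, the sums in the affine-scaling direction become integrals against a weighting of the constraints. Vanderbei showed that, on the disk with uniform weights, the resulting continuous trajectories reach the optimum. We determine when a weighting with this property exists, for programs with a compact family of constraints and a bounded, strictly feasible region.

With at most three variables, one weighting always serves all objectives and starting points, and no smoothness is needed. With four or more variables, there are programs for which no weighting works. A semialgebraic program has a weighting that serves all objectives exactly when its irredundant constraints form a set of dimension at most two.

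On a positively curved $C^2$ region in four or more variables, every weighting leads to a nonoptimal boundary point for almost every objective, from all but countably many starting points. If such a region is discretized to accuracy $\delta$ by tangent half-spaces, then for every mesh and all fixed weights, following a typical trajectory to within a constant factor in the slacks takes $\Omega(\delta^{-1/2})$ straight steps. In three variables it takes $\Omega(\delta^{-1/2}/\log(1/\delta))$ steps.

*Key words:* semi-infinite programming, affine scaling, continuous trajectories, central path, potential theory, iteration lower bounds.

## 1 Introduction.

One way to understand an interior-point method on problems with very many constraints is to let their number become infinite. Ferris and Philpott [9] did this for affine scaling, Todd [18] for a broad family of methods, and Schättler [16] for path following.

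Powell [13] found that the limit of Karmarkar's algorithm can fail when the feasible region is a disk. Vanderbei [20] showed that affine scaling with a fixed step fraction can fail there too, although its continuous trajectories converge to the optimum. Muramatsu and Vanderbei [12] later found failures of primal-dual directions in semidefinite programming.

The disk suggests that the limiting direction is sound and that only the step length causes trouble. We show that this is a feature of low dimension. The limiting direction depends on how the mesh points are distributed among the constraints. In two or three variables some distribution always works. From four variables on, there may be none.

We consider the program

$$
\begin{array}{rl}
\text{Minimize} & c\cdot x\\
\text{subject to} & a\cdot x\le 1,\quad a\in A,
\end{array}\tag{1.1}
$$

where $n\ge2$, $c\ne0$, the set $A\subset\mathbb R^n$ is compact, and the feasible region $K$ is bounded. Any program with a compact index set, continuous data, a bounded region and a strictly feasible point takes this form after translation and scaling. The polar body $K^\circ$ is the convex hull of $A$. Powell's problem is the case in which $A$ is the unit circle.

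Write $w(x,a)=1-a\cdot x$ for the slack. A *weighting* is a Borel probability measure $\mu$ whose support is $A$. The step direction is

$$
\Delta x=-H(x)^{-1}c,\qquad H(x)=\alpha\int \frac{aa^T}{w(x,a)^{\alpha+1}}\,d\mu(a).\tag{1.2}
$$

Affine scaling is the case $\alpha=1$. In Sections 2–4 we allow any $\alpha\ge1$, as in power affine scaling [15], since this shows exactly what change repairs the method.

A *continuous trajectory* is a maximal solution of $\dot x=\Delta x$ in the interior of $K$, starting from a point $x^0$. Positive rescaling of $\Delta x$ does not alter the curve. The trajectory *succeeds* if the objective tends to its optimal value along it, and *fails* otherwise. A weighting is *good* if the trajectory succeeds for every $c$ and every interior $x^0$.

For $\alpha=1$ we prove the following.

- Every program (1.1) with $n\le3$ has a good weighting (Theorem 4). For each $n\ge4$ there is a program, with a fixed objective, on which every weighting has a failing trajectory (Theorem 7).
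- The existence of a good weighting has an exact dual criterion (Theorem 3). For semialgebraic $A$, one exists if and only if the irredundant constraints form a set of dimension at most two (Theorem 6).
- If $n\ge4$ and $K$ has a positively curved $C^2$ boundary, almost every trajectory fails under every weighting (Theorem 9).
- On such regions with $n\ge3$, no tangent mesh with fixed weights allows a typical trajectory to be followed closely in a number of steps polylogarithmic in the mesh accuracy (Theorem 10).

For general $\alpha$, every program in $n$ variables has a good weighting if and only if $n\le 2\alpha+1$.

The closest earlier results that we know concern maximum-entropy estimation. For smooth families of constraints weighted by Lebesgue measure, the integrated logarithmic barrier keeps its minimizers off the boundary when the index set has dimension at most two, and need not do so beyond that. See Lang and McClellan [10] and Borwein and Lewis [5]. Zhu and Zorzi [21] use higher powers to restore this property. Those results fix the measure. Our negative results hold for all weightings, including singular ones, and our positive result holds for all convex regions.

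For finite programs with $m$ constraints, Todd and Ye [19] proved a lower bound of order $m^{1/3}$ for a large class of long-step methods. Deza, Nematollahi and Terlaky [6] obtained $\sqrt m$, up to logarithmic factors, for methods that stay near the central path. Allamigeon et al. [1] bound iterations by counting segments, as we do. Those papers design the constraints to make the path difficult. In Theorem 10 the user chooses the constraints and their weights.

We begin by solving the differential equation.

## 2 Integration of the Step Direction

Let $\phi(s)=-\log s$ if $\alpha=1$, and $\phi(s)=s^{1-\alpha}/(\alpha-1)$ if $\alpha>1$. For $x\in K$ put

$$
F(x)=\int\phi(w(x,a))\,d\mu,\qquad
U(x)=\int \frac{d\mu}{w(x,a)^{\alpha}},\qquad
g(x)=\int \frac{a\,d\mu}{w(x,a)^{\alpha}}.
$$

The first two integrals may equal $+\infty$ on the boundary. Where $U$ is finite, $F$ is finite and $g$ is defined.

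The function $F$ is lower semicontinuous by Fatou's lemma. It is strictly convex where finite, because $A$ spans $\mathbb R^n$. In the interior, $\nabla F=g$ and $\nabla^2F=H$, so $g$ is injective and open there.

For each $q\in\mathbb R^n$, the function $F(x)-q\cdot x$ has a unique minimizer $X(q)$ on $K$. The map $X$ is the gradient of the convex conjugate of $F$, and is therefore continuous. Let $N(x)$ denote the outward normal cone of $K$ at $x$.

**Proposition 1**

1. *$X(q)=x$ if and only if $U(x)<\infty$ and $q-g(x)\in N(x)$.*
2. *For any $p$, the value $c\cdot X(p-tc)$ is nonincreasing in $t$ and tends to the optimal value as $t\to\infty$.*
3. *The trajectory from $x^0$ is the curve $X(g(x^0)-tc)$, $t\ge0$, up to the first time, if any, that this curve meets $\partial K$.*

*Proof.* Suppose $X(q)=x$, so that $F(x)<\infty$. Let $y$ be an interior point. Monotone convergence of difference quotients shows that the derivative of $F$ at $x$ in the direction $y-x$ is

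$$
\int \frac{a\cdot(y-x)}{w(x,a)^\alpha}\,d\mu ,
$$

and this must be at least $q\cdot(y-x)$. For $y=0$ the numerator is $w(x,a)-1$, so the integral would be $-\infty$ if $U(x)$ were infinite. Hence $U(x)<\infty$ and $(q-g(x))\cdot(y-x)\le0$ for all interior $y$. Conversely, if $U(x)<\infty$, convexity of $\phi$ gives $F(y)\ge F(x)+g(x)\cdot(y-x)$ throughout $K$. This proves part 1.

Write $x_t=X(p-tc)$ and $G(x)=F(x)-p\cdot x$. Adding the inequalities that express the optimality of $x_t$ and $x_s$ gives $(t-s)\,c\cdot(x_t-x_s)\le0$. Also $t\,c\cdot(x_t-y)\le G(y)-\min G$ for every interior $y$. Part 2 follows.

While $x_t$ is interior, $g(x_t)=p-tc$. The inverse function theorem then gives $H(x_t)\dot x_t=-c$, which proves part 3. □

Thus a failing trajectory converges in finite time to a nonoptimal boundary point. The straightening of trajectories by the gradient map is due to Bayer and Lagarias [3].

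As an example, take $\alpha=1$ and the uniform weighting of the unit sphere in $\mathbb R^4$. For $|y|=1$,

$$
U(y)=\frac2\pi\int_0^\pi\frac{\sin^2\theta}{1-\cos\theta}\,d\theta=2,
\qquad g(y)=(U(y)-1)\,y=y.
$$

The trajectory therefore ends at the point where the ray $g(x^0)-tc$ crosses the unit sphere. By symmetry $g(x^0)$ is a positive multiple of $x^0$, so the endpoint is optimal only if $x^0$ lies on the line spanned by $c$. The question is whether a better weighting could avoid this.

Call a weighting *steep* if $U=\infty$ everywhere on $\partial K$. That steepness implies success is a standard property of Hessian gradient flows [2]. We also need a converse.

**Proposition 2** *Every steep weighting is good. If a good weighting exists, then so does a steep one.*

*Proof.* For a steep weighting, $X(q)$ is always interior, so every trajectory succeeds by Proposition 1.

Now let $\mu$ be good. Suppose that $U(y)<\infty$ at a boundary point $y$ whose normal cone has empty interior. Since $g$ is open, there is an interior $x^0$ with $g(y)-g(x^0)\notin N(y)$. Put $c=g(x^0)-g(y)$. Then $y$ is not optimal for $c$, and $X(g(x^0)-c)=y$. The trajectory from $x^0$ thus ends by time 1, with objective value at least $c\cdot y$. It fails, which is a contradiction.

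Normal cones at distinct points have disjoint interiors, so only countably many boundary points remain. Add an atom at an active constraint of each one and normalize. The resulting weighting is steep. □

The next result is an analogue, for the kernel $w^{-\alpha}$, of Evans's theorem on sets of capacity zero [8].

**Theorem 3** *Exactly one of the following holds.*

1. *The program has a good weighting.*
2. *There is a probability measure $\nu$ on $\partial K$ such that*
$$\sup_{a\in A}\int w(x,a)^{-\alpha}\,d\nu(x)<\infty .$$

*Proof.* If the second statement holds, Tonelli's theorem gives $\int U\,d\nu<\infty$ for every weighting. No weighting is then steep, and so none is good.

For the other direction, let $k_j=\min(j,w^{-\alpha})$, which is continuous on $\partial K\times A$. The minimax theorem gives

$$
v_j:=\max_\mu\min_{x\in\partial K}\int k_j\,d\mu=\min_\nu\max_{a\in A}\int k_j\,d\nu,
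$$

where $\mu$ and $\nu$ range over all probability measures on $A$ and $\partial K$.

Suppose that the $v_j$ are bounded by $v$, and let $\nu$ be a weak limit point of minimizing measures. Since $k_i\le k_j$ for $i\le j$, we have $\int k_i(x,a)\,d\nu\le v$ for all $i$ and $a$. Monotone convergence gives the second statement.

If the $v_j$ are unbounded, choose probability measures $\mu_i$ whose potentials $U$ are at least $4^i$ on $\partial K$. The average of $\sum_{i\ge1}2^{-i}\mu_i$ and any weighting is a steep weighting. □

## 3 Trajectories in at Most Three Variables

The set $A$ may be very irregular, so there is no natural parameter with which to integrate over it. We obtain one by projecting an enclosing sphere onto $K$, a device that Dudley [7] used for polyhedral approximation.

**Theorem 4** *If $n\le2\alpha+1$, every program (1.1) has a good weighting. In particular, this holds for affine scaling in two or three variables.*

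*Proof.* Choose $r>0$ such that $K$ contains the ball of radius $r$ about the origin. Let $\Sigma$ be a sphere that encloses $K$ at distance at least one. For $z\in\Sigma$, let $\pi(z)$ be the nearest point of $K$, and put

$$
v(z)=z-\pi(z),\qquad b(z)=\frac{v(z)}{v(z)\cdot\pi(z)}.
$$

The vector $v(z)$ is an outward normal at $\pi(z)$ of length at least one. Hence $v(z)\cdot\pi(z)\ge r$ and $b(z)\in K^\circ$.

Every $x\in\partial K$ equals $\pi(z_0)$ for some $z_0\in\Sigma$, and $v(z_0)\cdot(\pi(z)-x)\le0$ for all $z$. Therefore

$$
w(x,b(z))=\frac{v(z)\cdot(\pi(z)-x)}{v(z)\cdot\pi(z)}
\le\frac{(v(z)-v(z_0))\cdot(\pi(z)-\pi(z_0))}{r}
\le\frac{|z-z_0|^2}{4r}.
$$

The last step uses $u\cdot u'\le|u+u'|^2/4$. Since $\Sigma$ has dimension $n-1\le2\alpha$, it follows that

$$
\int_\Sigma w(x,b(z))^{-\alpha}\,dz=\infty\qquad\text{for every }x\in\partial K.\tag{3.1}
$$

Suppose that a measure $\nu$ as in Theorem 3 existed. The function $a\mapsto\int w(x,a)^{-\alpha}d\nu$ is convex and bounded on $A$, so it is bounded on $K^\circ$. Substituting $a=b(z)$ and integrating over $\Sigma$ contradicts (3.1). □

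When $A$ contains all supporting constraints of $K$, the proof is explicit. By (3.1), the image of normalized surface measure under $b$, averaged with any weighting, is steep.

## 4 Trajectories in Four or More Variables

Call a constraint $b\in A$ *round* if its hyperplane $b\cdot x=1$ touches a ball contained in $K$. A point at which it touches such a ball is a *contact point*.

**Theorem 5** *For every weighting, the round constraints that have a contact point with $U=\infty$ form a set of Hausdorff dimension at most $2\alpha$. Hence there is no good weighting if the set of round constraints has dimension greater than $2\alpha$.*

*Proof.* Let a ball of radius $r$ in $K$ touch the hyperplane of $b$ at $y$, and put $e=b/|b|$. Take $a\in K^\circ$ and write $a=sb+a_\perp$, with $a_\perp$ orthogonal to $e$. The ball satisfies the constraint $a$, so $w(y,a)\ge r(|a|-a\cdot e)$. Thus

$$
|a_\perp|^2=(|a|+a\cdot e)(|a|-a\cdot e)\le 2|a|\,w(y,a)/r .
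$$

Also $1-s=w(y,a)+a_\perp\cdot y$, and $w$ is bounded. These facts give

$$
|a-b|^2\le C\,w(y,a)\qquad\text{for all }a\in K^\circ,\tag{4.1}
$$

where $C$ depends only on $K$ and $r$. Consequently, $U(y)=\infty$ forces $\int|a-b|^{-2\alpha}d\mu(a)=\infty$.

Fix $\beta>2\alpha$. Summing over dyadic shells shows that the last integral is finite unless

$$
\limsup_{\varepsilon\to0}\ \varepsilon^{-\beta}\mu\{a:|a-b|\le\varepsilon\}=\infty .
$$

For a finite measure, the points $b$ with this property have zero $\beta$-dimensional Hausdorff measure [11, Chapter 6]. This proves the first assertion. The second follows from Proposition 2. □

For $\alpha=1$, a single $C^2$ patch of $\partial K$ with three nonzero principal curvatures at some point rules out every weighting. Indeed, all points of the patch are contact points, and their normals contain a three-dimensional manifold.

For semialgebraic data the obstruction in Theorem 5 is the only one. Call a constraint *irredundant* if it is an extreme point of $K^\circ$. We use three standard facts [4]. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. Each semialgebraic set is a finite union of smooth submanifolds. Taking its closure does not change its dimension.

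**Theorem 6** *Let $A$ be semialgebraic, and let $d$ be the dimension of the set of irredundant constraints. A good weighting exists if and only if $d\le2\alpha$.*

*Proof.* Suppose $d\le2\alpha$. Divide the irredundant constraints into finitely many smooth manifolds. Give each a finite measure with positive continuous density, using atoms in dimension zero. Add any weighting and normalize.

At each $x\in\partial K$ some irredundant constraint $b$ is active. On the manifold containing $b$, the function $w(x,\cdot)$ is smooth and nonnegative, and it vanishes at $b$. It is therefore $O(|a-b|^2)$ there. The manifold has dimension at most $2\alpha$, so $U(x)=\infty$. This is the familiar estimate from maximum-entropy estimation, applied to each manifold.

Now suppose $d>2\alpha$, and let $R$ be the set of round constraints. It is semialgebraic. A boundary point nearest to a given interior point is a contact point, so contact points are dense in $\partial K$. By compactness, the closure $\bar R$ contains an active constraint at every boundary point. The constraints in $\bar R$ therefore define $K$, and their convex hull is $K^\circ$. Hence $\bar R$ contains every irredundant constraint, and $\dim R=\dim\bar R\ge d$. Theorem 5 applies. □

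For example, describe the real positive semidefinite $k\times k$ matrices of trace one by the constraints $v^TYv\ge0$, $|v|=1$. Here $d=k-1$, so the direction (1.2) with $\alpha=1$ has a good weighting exactly when $k\le3$.

A good weighting must serve all objectives. The critical dimension stays the same if the weighting may depend on the objective.

**Theorem 7** *If $n>2\alpha+1$, there is a program (1.1), with a fixed objective, on which every weighting has a failing trajectory.*

*Proof.* Let $v_1,\dots,v_n$ be the vertices of a simplex in $\mathbb R^{n-1}$ with the origin in its interior. Let $A$ consist of the unit sphere and the points $a_i=(v_i,2)$, and let $c=(0,\dots,0,1)$. The region is the intersection of the unit ball with a cone whose apex is $c/2$. Its highest point is $c/2$, and the optimal solution is $-c$.

Fix a weighting. Each $a_i$ is isolated in $A$, so it carries an atom. Choose $h\in(0,1/2)$ so close to $1/2$ that the section of the cone at height $h$ lies inside the open ball. Then $U=\infty$ at every boundary point of height $h$.

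Near $-c$ the region coincides with the ball. Since $n-1>2\alpha$, Theorem 5 supplies a boundary point $y\ne-c$, of negative height, with $U(y)<\infty$.

The curve $X(g(y)+tc)$ starts at $y$, and its height tends to $1/2$ by Proposition 1. At some $t_0>0$ it passes through a point $x^0$ of height $h$. As $U(x^0)<\infty$, this point is interior, and $g(x^0)=g(y)+t_0c$. Thus $X(g(x^0)-t_0c)=y$. The trajectory from $x^0$ ends with objective value at least $c\cdot y>-1$. □

## 5 Trajectories in Smooth Regions

From now on $\alpha=1$, and $\partial K$ is of class $C^2$ with all principal curvatures positive. The unit ball, which is Powell's region in $n$ variables, is the main example. The letter $C$ denotes positive constants that depend only on $K$.

Let $\sigma$ be the uniform probability measure on the unit sphere. For a unit vector $e$, let $y(e)$ be the boundary point with outward normal $e$, and let $b(e)=e/(e\cdot y(e))$ be the tangent constraint there. Both maps are bi-Lipschitz.

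By Blaschke's rolling theorem [17], a ball of one fixed radius touches $\partial K$ from inside at every point, and a ball of another fixed radius touches there while containing $K$. Together with (4.1), this gives

$$
|a-b(e)|^2\le C\,w(y(e),a),\qquad |z-y(e)|^2\le C\,w(z,b(e))\tag{5.1}
$$

for $a\in K^\circ$ and $z\in K$. We also have

$$
0\le b(e)\cdot(y(e)-y(e'))\le(b(e)-b(e'))\cdot(y(e)-y(e'))\le C|e-e'|^2.\tag{5.2}
$$

Fix $0\le\delta\le1/3$, with $\delta>0$ if $n=3$, and put

$$
y_\delta(e)=(1-\delta)y(e),\qquad
\Lambda=\begin{cases}\log(1/\delta),&n=3,\\ 1,&n\ge4.\end{cases}
$$

Let $U$ and $g$ be defined by any probability measure $\mu$ on $K^\circ$. By (5.1),

$$
\delta+|a-b(e)|^2\le C\,w(y_\delta(e),a).\tag{5.3}
$$

The set of $e$ with $|a-b(e)|\le r$ has measure at most $Cr^{n-1}$. Integrating first over $e$, we therefore obtain a bound that is uniform in $\mu$:

$$
\int U(y_\delta(e))\,d\sigma(e)\le C\Lambda.\tag{5.4}
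$$

Let $\Pi_e$ be the projection onto the orthogonal complement of $e$. For $p\in\mathbb R^n$, and wherever $U(y_\delta(e))$ is finite, define

$$
W_p(e)=\Pi_e\big(g(y_\delta(e))-p\big).
$$

The next lemma turns points of moderate potential into objectives that drive the trajectory to the boundary.

**Lemma 8** *Let $B\ge\max(1,|p|)$, and let $E$ be a compact set of unit vectors on which $U(y_\delta(e))\le B$. There is a constant $C_0$, depending only on $K$, such that for $t\ge C_0B$ the formula*

$$
\psi_t(e)=\frac{W_p(e)+\sqrt{t^2-|W_p(e)|^2}\;e}{t}
$$

*defines a map from $E$ to the unit sphere with the following properties.*

1. *$p+t\psi_t(e)=g(y_\delta(e))+\lambda e$ for some $\lambda>0$.*
2. *$\sigma(\psi_t(E))\ge\sigma(E)-CB/t$.*
3. *If $t,t'\ge C_0B$ and $\psi_t(e)=\psi_{t'}(e')$, then $|t-t'|\,|W_p(e)|\le Ctt'|e-e'|$.*

*Proof.* We first show that $W_p$ is Lipschitz on $E$ with constant $CB$. Since $\Pi_eb(e)=0$,

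$$
W_p(e)=\Pi_e(V(e)-p),\qquad V(e)=\int\frac{a-b(e)}{w(y_\delta(e),a)}\,d\mu .
$$

Take $e,e'\in E$. Write $b,b'$ for their tangent constraints and $w,w'$ for the slacks of $a$ at $y_\delta(e),y_\delta(e')$. Put $r=|a-b|$ and $r'=|a-b'|$. By (5.2) and the inequality $|e-e'|\le C(r+r')$,

$$
|w-w'|\le r\,|y(e)-y(e')|+C|e-e'|^2\le C|e-e'|(r+r').
$$

By (5.3), $r^2\le Cw$ and $r'^2\le Cw'$. Hence

$$
\left|\frac{a-b}{w}-\frac{a-b'}{w'}\right|
\le\frac{|b-b'|}{w'}+\frac{r|w-w'|}{ww'}
\le C|e-e'|\left(\frac1w+\frac1{w'}\right).
$$

Integration gives $|V(e)-V(e')|\le CB|e-e'|$. Since $|V(e)-p|\le CB$ and $\Pi_e$ is Lipschitz in $e$, the claim follows.

Both $|W_p(e)|$ and $|g(y_\delta(e))-p|$ are at most $CB$. For large $C_0$, part 1 therefore holds with

$$
\lambda=\sqrt{t^2-|W_p(e)|^2}-e\cdot(g(y_\delta(e))-p)>0 .
$$

The map $e\mapsto\psi_t(e)-e$ has Lipschitz constant $CB/t$. Thus $\psi_t$ multiplies distances by at least $1-CB/t$, and $(n-1)$-dimensional Hausdorff measure by at least $(1-CB/t)^{n-1}$. This proves part 2.

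For part 3, let $u$ be the common value and $s'=(t'^2-|W_p(e')|^2)^{1/2}$. Applying $\Pi_e$ to $tu-t'u$ gives

$$
\frac{t-t'}{t}\,W_p(e)=\Pi_e\big(W_p(e)-W_p(e')\big)+s'\,\Pi_e(e-e').
$$

The right side has length at most $(CB+t')|e-e'|$. □

### 5.1 Continuous Trajectories

**Theorem 9** *Let $n\ge4$ and $\alpha=1$, and let $K$ have a positively curved $C^2$ boundary. Fix any weighting. For every starting point outside a countable set, the trajectory converges to a nonoptimal boundary point for almost every objective.*

*Proof.* Take $\delta=0$ and $p=g(x^0)$, and write $c=-u$ with $|u|=1$. The set $E=\{e:U(y(e))\le B\}$ is compact because $U$ is lower semicontinuous. By (5.4), its measure is at least $1-C/B$.

If $u=\psi_t(e)$ with $e\in E$, then $X(p+tu)=y(e)$ by Lemma 8 and Proposition 1. The trajectory thus reaches the boundary in finite time for a set of $u$ of measure at least $1-C/B-CB/t$. Letting first $t$ and then $B$ tend to infinity shows that it does so for almost every $u$.

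If such a trajectory succeeds, its endpoint is $y(u)$. The normal cone there is the ray through $u$, so Proposition 1 places $u$ in the Borel set

$$
Z_p=\{u:U(y(u))<\infty,\ W_p(u)=0\}.
$$

For $p\ne p'$, any $u\in Z_p\cap Z_{p'}$ is parallel to $p-p'$. Two of these sets therefore share at most two points, and only countably many can have positive measure. Since $g$ is injective, only countably many starting points are exceptional. □

Exceptional points do occur: the center of the ball in the example of Section 2 is one.

### 5.2 Discrete Trajectories

We now return to finite linear programs. A *$\delta$-mesh* is a finite set of tangent constraints $b(e)$ that defines a polytope $P$ with

$$
K\subset P\subset(1+\delta)K.
$$

Give these constraints arbitrary positive weights $\mu$ of total mass one. This weighting is steep for $P$. For $c=-u$, the trajectory $x(t)$ of the finite program thus exists for all $t\ge0$ and satisfies

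$$
g(x(t))=p+tu,\qquad p=g(x^0).\tag{5.5}
$$

The case $p=0$ is the weighted central path.

A polygonal curve $\Gamma\subset P$ *follows* a part of the trajectory *with tolerance $\kappa\ge1$* if, for each $x(t)$ in that part, some $z\in\Gamma$ satisfies

$$
w(z,a)\le\kappa\,w(x(t),a)\qquad\text{for every constraint $a$ of the mesh.}
$$

The directions and lengths of the segments are unrestricted. Short-step and predictor-corrector methods that use the usual $2$-norm neighborhood follow the central path in this sense, with constant $\kappa$.

Call a trajectory *$\gamma$-slow* if the following holds for every $\kappa\ge1$. Any polygonal curve that follows, with tolerance $\kappa$, the part of the trajectory where the objective error is at least $\gamma/\Lambda^2$ has at least

$$
\frac{\gamma}{\Lambda\sqrt{\kappa\delta}}
$$

segments.

**Theorem 10** *Let $n\ge3$ and $\alpha=1$, let $K$ have a positively curved $C^2$ boundary, and let $0<\xi<1$. There are $\gamma,\delta_0>0$, depending only on $K$ and $\xi$, such that the following hold for every $0<\delta\le\delta_0$, every $\delta$-mesh and every weighting of that mesh.*

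1. *If $x^0$ and $c$ are chosen independently and uniformly from $K$ and the unit sphere, the trajectory is $\gamma$-slow with probability at least $1-\xi$.*
2. *If $K$ is the unit ball and $|\int a\,d\mu|\ge\xi$, the central path is $\gamma$-slow for a set of unit objectives of $\sigma$-measure at least $\gamma$.*

*Proof.* Let $\eta>0$ be small, to be chosen in terms of $K$ and $\xi$. Put $B=\Lambda/\eta$ and $T=\Lambda/\eta^2$, so that $T\ge C_0B$. If $|p|\le B$, define

$$
E=\{e:U(y_\delta(e))\le B,\ |W_p(e)|\ge\eta\},\qquad
J=\{t\in[T,2T]:u\in\psi_t(E)\}.
$$

Otherwise let both sets be empty. We first show that the trajectory is slow whenever $J$ has measure at least $\theta T$, for a fixed $\theta>0$. We then estimate how often this happens.

Applying (5.1) to $z/(1+\delta)$ gives a fact that we use several times:

$$
z\in P,\quad s\ge\delta,\quad b(e)\cdot z\ge1-s
\quad\Longrightarrow\quad|z-y(e)|\le C\sqrt s.\tag{5.6}
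$$

For $t\in J$, choose $e_t\in E$ with $\psi_t(e_t)=u$. By (5.5) and Lemma 8, $g(x(t))-g(y_\delta(e_t))$ is a positive multiple of $e_t$. Since $g$ is the gradient of a convex function, $e_t\cdot(x(t)-y_\delta(e_t))\ge0$. Hence

$$
b(e_t)\cdot x(t)\ge1-\delta,\qquad |x(t)-y(e_t)|\le C\sqrt\delta.\tag{5.7}
$$

These points are still far from optimal. Indeed, $|u-e_t|\ge|W_p(e_t)|/t\ge\eta/(2T)$. Since $\Lambda^2\delta\to0$ as $\delta\to0$, we have $|x(t)-y(u)|\ge\eta/(CT)$ once $\delta_0$ is small. Then (5.6), applied with $e=u$, gives $1-b(u)\cdot x(t)\ge\eta^2/(CT^2)$. As $y(u)\in P$, the objective error at $x(t)$ is at least $\eta^6/(C\Lambda^2)$.

Let $\Gamma$ have $L$ segments and follow the points $x(t)$, $t\in J$, with tolerance $\kappa$. Write $\|z\|_K=\max_e b(e)\cdot z$ for the gauge of $K$. The inclusion $P\subset(1+\delta)K$ and (5.7) show that some constraint $a$ of the mesh has

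$$
a\cdot x(t)\ge\frac{\|x(t)\|_K}{1+\delta}\ge1-2\delta .
$$

There is therefore a point $z_t\in\Gamma$ with $a\cdot z_t\ge1-2\kappa\delta$. By (5.6), both $z_t$ and $x(t)$ lie within $C\sqrt{\kappa\delta}$ of the point where $a$ is tangent to $K$. Thus

$$
\|z_t\|_K\ge1-2\kappa\delta,\qquad|z_t-y(e_t)|\le C\sqrt{\kappa\delta}.\tag{5.8}
$$

The gauge is convex, so each segment of $\Gamma$ meets the set $\{\|z\|_K\ge1-2\kappa\delta\}$ in at most two subsegments. The midpoint of such a subsegment satisfies $b(e)\cdot z\ge1-2\kappa\delta$ for some $e$. Since $b(e)\cdot z\le1+\delta$ on $P$, both endpoints satisfy $b(e)\cdot z\ge1-5\kappa\delta$. By (5.6), the subsegment has length at most $C\sqrt{\kappa\delta}$.

If $z_t$ and $z_{t'}$ lie on the same subsegment, (5.8) gives $|e_t-e_{t'}|\le C\sqrt{\kappa\delta}$. Part 3 of Lemma 8 then gives $|t-t'|\le CT^2\sqrt{\kappa\delta}/\eta$. Hence $J$ is covered by $2L$ intervals of this length. If its measure is at least $\theta T$, then

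$$
L\ge\frac{\theta\eta}{CT\sqrt{\kappa\delta}}=\frac{\theta\eta^3}{C\Lambda\sqrt{\kappa\delta}}.
$$

The trajectory is therefore $\gamma$-slow, for a $\gamma$ depending only on $K$, $\eta$ and $\theta$.

To prove part 1, let $x,x'$ be independent uniform points of $K$, and put $p=g(x)$, $p'=g(x')$. The matrix $\int aa^Td\mu$ has trace at least $1/C$, because all constraints are tangent to $K$. If $f$ is a unit eigenvector for its largest eigenvalue, then

$$
(p-p')\cdot(x-x')=\int\frac{(a\cdot(x-x'))^2}{w(x,a)\,w(x',a)}\,d\mu\ge\frac{(f\cdot(x-x'))^2}{C}.
$$

It follows that $|p-p'|\le\sqrt\eta$ with probability at most $C\eta^{1/4}$. When $|p-p'|>\sqrt\eta$, an independent uniform $e$ satisfies $|\Pi_e(p-p')|<2\eta$ with probability at most $C\sqrt\eta$. Conditioning on $e$ and using the Cauchy–Schwarz inequality, we get

$$
\Pr\big(|W_p(e)|<\eta\big)^2
\le\Pr\big(|W_p(e)|<\eta,\ |W_{p'}(e)|<\eta\big)
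\le\Pr\big(|\Pi_e(p-p')|<2\eta\big)\le C\eta^{1/4}.
$$

By (5.4), $U(y_\delta(e))>B$ with probability at most $C\eta$. The same bound holds for the event $|p|>B$, since $|g(x)|\le C/\operatorname{dist}(x,\partial K)$. The expected value of $\sigma(E)$ is thus at least $1-C\eta^{1/8}$.

Part 2 of Lemma 8 and Fubini's theorem now show that the expected measure of $J$ is at least $(1-C\eta^{1/8})T$. For small $\eta$, Markov's inequality shows that $J$ has measure at least $T/2$ with probability at least $1-\xi$. This proves part 1.

For part 2 we have $p=0$ and $y(e)=b(e)=e$. Rotational symmetry gives

$$
\int W_0\,d\sigma=k\int a\,d\mu,\qquad
k=\int\frac{1-(v\cdot e)^2}{1-(1-\delta)\,v\cdot e}\,d\sigma(e)\ge\frac{1-1/n}{2}\ge\frac13,
$$

where $v$ is any unit vector. By (5.3), $|W_0(e)|\le C\int|a-e|^{-1}d\mu(a)$. Since $n\ge3$, Minkowski's inequality bounds the norm of $W_0$ in $L^{3/2}(\sigma)$ by $C$. Hölder's inequality then gives

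$$
\frac\xi3\le\int|W_0|\,d\sigma\le\frac\xi6+C\,\sigma\{|W_0|\ge\xi/6\}^{1/3}.
$$

The last set therefore has measure at least $\xi^3/C$. For small $\eta$, (5.4) and Lemma 8 yield a constant $\beta>0$, depending only on $n$ and $\xi$, such that $\sigma(\psi_t(E))\ge\beta$ for all $t\in[T,2T]$. By Fubini's theorem, $J$ has measure at least $\beta T/2$ for a set of $u$ of measure at least $\beta/2$. □

**Remarks:** (1) Take the ball in three variables, with equal weights. A $\sqrt\delta$-net of the sphere is a $\delta$-mesh, and can be chosen with $O(1/\delta)$ points. Adding three times as many points in the cap $a_3\ge1/2$ makes the mean of the constraints have length at least $1/8$. For a fixed fraction of all objectives, following the central path of the resulting program with constant tolerance takes $\Omega(\sqrt m/\log m)$ steps, where $m$ is the number of constraints. The classical $\sqrt m$ iteration bound [14] is thus attained, up to logarithmic factors, on Powell's problem with one more variable.

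(2) Vanderbei [20] observed that refining the mesh and running the discrete algorithm to its limit do not commute. By Theorem 9, from four variables on the same is true of the continuous trajectories, however the mesh is distributed over the constraints. Every finite program has only successful trajectories, while the integrated direction almost always fails on the regions of Section 5. The curve $X(p-tc)$ does continue to the optimum, but it passes through the boundary, where it is no longer an interior trajectory.

(3) For $n=2$ the bound in (5.4) becomes $C\delta^{-1/2}$, and the argument of Theorem 10 gives no growing lower bound. Theorem 10 also does not cover methods that use wide neighborhoods, and none of our negative results covers methods that change the weighting as they run.
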